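# Planning with Collectible Rewards on a Star: Lower Bounds for Exact Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in deterministic MDPs in which $n$ collectible rewards lie along $d$ corridors that meet at one junction. Zahavy, Hasidim, Kaplan and Mansour solve this case of the reward discounted traveling salesman problem by dynamic programming over $O(dn^d)$ states. We prove that $d$ cannot be removed from the exponent unless $\mathrm{FPT}=\mathrm{W}[1]$. This holds for explicitly given MDPs with unit rewards, unit steps and discount factor $1-1/n$. When distances are written in binary, the problem is XNLP-hard, and $O(k)$ corridors suffice to simulate $k$ finite automata on a common input. Both lower bounds also apply to the minimum latency problem on trees with $d$ leaves.

## 1 Introduction

A building with few corridors seems to be an easy place to plan errands. Within a corridor the order is obvious, so we only need to decide how far to walk before turning back, and which corridor to enter next. These decisions depend on each other, however. How much work we should leave behind in one corridor depends on how long we will spend in the others.

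Hierarchical reinforcement learning faces the same issue. Given one option (Sutton et al., 1999) for reaching each reward, the agent must still put the options in order. For deterministic dynamics and collectible rewards, Zahavy et al. (2020) identify this task with the Reward Discounted Traveling Salesman Problem (RD-TSP), which is NP-hard (Blum et al., 2007). They offer two ways around the hardness: local policies with approximation guarantees, and exact algorithms for simple geometries. The most general such geometry is a star with $d$ arms. Their algorithm records how far each arm has been cleared, and so uses $O(dn^d)$ states.

This is polynomial for every fixed $d$, but impractical even for ten arms. Since the arms interact only through elapsed time, one might hope to treat them almost separately and obtain a running time such as $2^d n^2$. We show that no such improvement is possible under the standard assumption of parameterized complexity.

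**Our results:** We prove that planning on a star is W[1]-hard with parameter $d$ (Theorem 4). The MDP may be listed position by position, all rewards equal one, and $\gamma=1-1/n$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm finds an optimal tour in time $f(d)\cdot\mathrm{poly}(\text{size})$, for any computable $f$.

When distances are written in binary we prove XNLP-hardness, and hence W[$t$]-hardness for every $t$ (Theorem 5). This reduction turns $k$ automata into $48k+2$ arms. An exponent $o(d)$ for stars would therefore give an exponent $o(k)$ for the longest common subsequence of $k$ strings.

Both results come from one construction, in which the turning points of an optimal tour carry out a computation. They also show that the classical algorithm for minimum latency on trees with few leaves cannot be made fixed-parameter tractable (Corollary 6).

## 2 Problem formulation

A *star* consists of $d$ half-lines, called *arms*, that share an origin. The *depth* of a point is its distance from the origin.

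**Definition 1 (Star planning).** There are $n$ unit rewards at distinct points of positive integer depth. A tour starts at the origin, moves at unit speed, and collects reward $j$ at time $t_j$. Its value is $\sum_j\gamma^{t_j}$, and OPT is the largest value of a tour. Given $v$, the task is to distinguish $\mathrm{OPT}\ge v$ from $\mathrm{OPT}\le v-(1-\gamma)/2$.

An instance is *succinct* if the depths and $\gamma$ are written in binary. It is *explicit* if it lists every integer position up to the last reward of each arm, so that it is an MDP whose actions move one step. The gap in the definition ensures that polynomially many bits of precision suffice. In particular, the algorithm of Zahavy et al. solves both versions in time $n^{d}\cdot\mathrm{poly}(\text{size})$.

For $\gamma$ close to one, maximizing the value amounts to minimizing the *latency* $\sum_j t_j$. We work with a weighted version of this objective.

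**Definition 2 (Schedules).** A *weighted star* has finitely many points, each with a positive rational depth and a positive integer weight. An *excursion* goes from the origin to an uncollected point, collects everything on the way, and returns. A *schedule* is a sequence of excursions that collects all points. For an excursion $a$, let $p_a$ be its depth, $w_a$ the weight it collects, and $R_a$ the weight left after it. We call $p_a/w_a$ its *ratio*. The cost of the schedule is
$$H=\sum_a p_aR_a .$$

Every walk can be shortened to a schedule without delaying any first visit. The weighted latency of a schedule is $W+2H$, where $W$ is the sum of weight times depth over all points.

**Proposition 1 (Schedules to RD-TSP).** *Consider a weighted star with $d$ arms and total weight $n_0$, in which points on the same arm are at least $\Delta$ apart. Suppose that either $\min H\le H^*$ or $\min H\ge H^*+\Delta$. Deciding which case holds reduces to:*

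1. *succinct star planning with $d$ arms, in time polynomial in $n_0$ and the input length;*
2. *explicit star planning with $d+1$ arms and $\gamma=1-1/n$, in time polynomial in these quantities, the largest depth and $1/\Delta$.*

*Proof.* Let $Z=10n_0^3/\Delta$. Replace a point of depth $p$ and weight $w$ by unit rewards at depths $\lceil Zp\rceil,\dots,\lceil Zp\rceil+w-1$. All these positions are distinct, and each is within $n_0$ of $Zp$. For any order of the rewards, these displacements change the latency by at most $2n_0^3$. Thus the minimum latency is at most
$$\Lambda=\lceil Z(W+2H^*)\rceil+2n_0^3$$
in the first case, and at least $\Lambda+1$ in the second.

Let $t$ be $2n_0$ times the largest new depth, which bounds the arrival times in every order. Put $\nu=4n_0t^2$ and $\gamma=1-1/\nu$. Then
$$1-\frac{t_j}{\nu}\le\gamma^{t_j}\le 1-\frac{t_j}{\nu}+\frac{1}{8n_0\nu}.$$
With $v=n_0-\Lambda/\nu$, we get $\mathrm{OPT}\ge v$ in the first case and $\mathrm{OPT}\le v-7/(8\nu)$ in the second. This proves part 1.

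For part 2, add an arm with $\nu-n_0$ rewards at consecutive depths starting from $\nu^2$. Now $n=\nu$, and OPT increases by at most $\nu e^{-\nu}\le 1/(8\nu)$. ∎

We need two exchange arguments. The first is the ratio rule of Smith (1956).

**Lemma 2.** *In an optimal schedule:*

*(a) the ratios of the excursions are nondecreasing;*

*(b) if a point of depth $p$ and weight $w$ is still uncollected after excursion $a$, then $p_a/(R_a+w_a)\le p/w$.*

*Proof.* Consecutive excursions $a,b$ use different arms, since otherwise deleting $a$ lowers the cost. Swapping them changes $H$ by $p_bw_a-p_aw_b$, which gives (a).

For (b), note that $H$ is the weighted sum, over the points, of the total depth of the excursions preceding the one that collects the point. Insert an excursion to the given point just before $a$, and delete any excursion that becomes empty. This delays weight at most $R_a+w_a$ by at most $p$, and advances weight $w$ by at least $p_a$. ∎

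## 3 Programs on a Star

Suppose the agent turns back on an arm, leaving some rewards for its next visit. The longer the excursions in between, the more it should collect before turning. A turning point can therefore measure a sum of later turning points. We make later excursions much longer than earlier ones, so that information flows backward in time. The following definition describes the computations we obtain.

**Definition 3 (Program).** A *program* of width $D$ has $D$ *links* on each of the *levels* $1,\dots,r$.

1. A link $e$ has a finite set of integer *claims* and an injective map $y_e$ from claims to integer *charges*.
2. For $0\le g\le r$, *round* $g$ is an ordered list of events. In it, every link of level $g$ *opens* once and every link of level $g+1$ *closes* once. The rounds take place in the order $r,r-1,\dots,0$.
3. Some links are grouped into disjoint *chains*. A chain is a sequence of at least two links of one level that close consecutively. A link in a chain has claims $\pm1$ and charge $y_e(c)=\alpha_ec$, with $\alpha_e\ge2$. All other links are *free*.

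An *assignment* gives each link a claim $c_e$ so that the claims alternate along every chain. We abbreviate $y_e(c_e)$ to $y_e$. A chain represents one bit $b\in\{\pm1\}$, and its links supply prescribed multiples of $b$ and of $-b$.

A link $e$ *senses* the number $S_e$, the total charge of the links opened earlier in the round in which $e$ closes. An assignment is *honest* if $c_e=S_e$ for every free link. The bits determine an honest assignment level by level, starting from $S_e=0$ on level 1.

We pad levels to $D$ links with *idle* links. These have the single claim $0$ and charge $0$. They close at the start of a round and open at the end of a round.

Let $A_f$ be the total charge of all links that are open just after $f$ opens, including $f$. If $\mathcal L_g$ denotes the links of level $g$, then
$$\sum_{f\in\mathcal L_g}y_fA_f=\frac12\Big(\sum_{f\in\mathcal L_g}y_f\Big)^2+\frac12\sum_{f\in\mathcal L_g}y_f^2+\sum_{e\in\mathcal L_{g+1}}y_eS_e.\tag{1}$$

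Each level has its own scale. Choose $\mu\in\{1,2\}$, and let $\rho=r$ if $\mu=1$ and $\rho=2$ if $\mu=2$. For an integer $K\ge100\rho$, define
$$\tau_0=K,\qquad \tau_g=K^{1-2g}\,\frac{\mu^g}{\mu+\dots+\mu^g}\quad(g\ge1).$$
These numbers satisfy
$$K^2\le\tau_{g-1}/\tau_g\le2K^2,\qquad K^{1-2g}/\rho\le\tau_g\le K^{1-2g}.$$

**Lemma 3 (Programs to stars).** *Fix a program whose charges are bounded in absolute value by an integer $Y\ge1$. Fix $\mu$, $K$, $U\ge1$ and $0<\varepsilon\le1/4$. Give each free link $e$ of level $g$ a rational cost function with $|u_e(c)|\le U\tau_g$, and put $u_e=0$ on chains. One can construct a weighted star with $2D+2$ arms, a number $H_0$ and functions $\xi_f$ such that:*

*(i) $\min H=H_0+\min E$, where the second minimum is over assignments and*
$$E=\sum_eu_e(c_e)-\sum_f\xi_f(c_f)A_f;$$

*(ii) for $f$ of level $g$ we have $|\xi_f(c)-\tau_gy_f(c)|\le\varepsilon\tau_g$, and $\xi_f$ does not depend on the cost functions of other links;*

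*(iii) the total weight and the depths are at most $\mu^r\,\mathrm{poly}(r,D,K,Y,U,1/\varepsilon)$, and points on the same arm are at least $\tau_r/2$ apart.*

*Proof.* We build the star, show that optimal schedules follow the rounds, and then compute their cost.

**Step 1: the star.** Let
$$B=100D^2Y^2K^2,\qquad F=\lceil10rDBK^2YU/\varepsilon\rceil.$$
For $1\le g\le r$, *separator* $g$ is a point of weight $F\mu^g$ and depth $F\mu^gK^{1-2g}$. One arm holds the odd separators and another holds the even ones. The *nominal order* lists round $r$, separator $r$, round $r-1$, and so on, ending with separator 1 and round 0.

There are $D$ further arms that each carry one link from every odd level, and $D$ that do the same for the even levels. Every event is represented by a group of points, called a *station*, on the arm of its link. Thus each of these arms has one station in each of an interval of rounds.

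Number the events of round $g$ by $i=0,1,\dots$, so that $i<2D$. Give event $i$ the *nominal depth*
$$P=BK^{-2g}\Big(1+\frac{i}{2D}\Big).$$
As an exception, all closings of a chain use the nominal depth of the first of them.

* The opening station of $e$ has a point at depth $P+\xi_e(c)$ for each claim $c$. The weights are chosen so that the weight of the station up to and including this point is $B+y_e(c)$.
* The closing station of $e$ is one point at its nominal depth, of weight $B_e-\max_cy_e(c)$. For free links $B_e=B$. Along a chain, $B_1=B$ and $B_{j+1}=B_j-\alpha_j-\alpha_{j+1}+1$.

It remains to define $\xi_e$. In the nominal order, let $T_e$ be the sum of the nominal depths from the opening of $e$ (included) to its closing (excluded), counting the separator at its true depth. Let $R_e^0$ be the weight that comes after the opening of $e$, counting $B$ for each opening, $B_f$ for the closing of $f$, and the true weight for each separator. Set
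$$\xi_e(c)=\frac{T_ey_e(c)+u_e(c)+v_e(c)}{R^0_e}.\tag{2}$$
For a chain that closes at depth $P$, we put $v_e(c)=Pc/4$ on its first link and $v_e(c)=-Pc/4$ on its last. On all other links $v_e=0$.

For $e$ of level $g$,
$$0\le T_e-F\mu^gK^{1-2g}\le8DBK^{2-2g},\qquad 0\le R^0_e-F(\mu+\dots+\mu^g)\le2rDB.$$
Hence $|T_e-\tau_gR^0_e|\le8rDBK^2\tau_g$. Also $|v_e|\le BK^2\tau_g$ and $R_e^0\ge F$. The choice of $F$ now gives (ii).

By (ii), depth increases with charge within an opening station, in steps of at least $\tau_g/2$. So the weights above are positive integers. Call the first point of a station its *head*. A station of round $g$ lies at depths between $BK^{-2g}/2$ and $3BK^{-2g}$. Its head weighs at least $B/2$, its other points weigh at most $2Y$ together, and its total weight is at most $2B$. All stations together weigh at most $F$. Property (iii) follows.

**Step 2: the separators are collected one at a time, in order.** Fix an optimal schedule. We show by downward induction on $g\ge2$ that separator $g$ is collected by an earlier excursion than every separator of smaller index.

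Let $a$ be the first excursion that collects a separator of index less than $g$. By induction the separators of index greater than $g$ are already collected, so $R_a+w_a\le2\rho F\mu^g$.

If separator $g$ is uncollected after $a$, Lemma 2(b) gives $K^{3-2g}/(4\rho)\le K^{1-2g}$, which is false. If $a$ itself collects separator $g$, then it reaches separator $g-2$ and leaves separator $g-1$ uncollected. Lemma 2(b) then gives $K^{5-2g}/(8\rho)\le K^{3-2g}$, which is also false.

Thus separator $g$ has its own excursion, of ratio $K^{1-2g}$. These excursions divide the schedule into *phases* $r,\dots,0$, with phase $g\ge1$ ending at separator $g$.

**Step 3: there is one excursion per station.** Let $g\ge1$. For a head of round $g$, depth divided by weight is at most $6K^{-2g}<K^{1-2g}/(2\rho)$. By Lemma 2(b), it is collected before separator $g$.

Suppose an excursion of phase $g\ge1$ turns in a station of round $g-j$, with $j\ge1$. The heads of rounds above $g$ are already collected, so its weight is at most $2B(j+2)$. Its ratio is then at least
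$$\frac{K^{2j-2g}}{4(j+2)}>K^{1-2g},$$
contrary to Lemma 2(a). Hence, for every $g\ge0$, each head of round $g$ is collected in phase $g$ by an excursion that turns in that station.

Any further excursion collects no head, so it collects only from one opening station, say of round $g$. Its ratio is at least $BK^{-2g}/(4Y)>6K^{2-2g}$. It precedes the excursion to the corresponding closing station, whose ratio is at most $6K^{2-2g}$. This again contradicts Lemma 2(a).

The turning points therefore select one claim for each link. The opening excursion of $e$ collects weight $B+y_e$, and its closing excursion collects $B_e-y_e$.

**Step 4: the order within a round.** Each of these weights is within $3DY$ of $B$. In round $g$, each depth is within $2YK^{1-2g}$ of its nominal value $P$. So the ratio of an excursion equals $P/B$ up to a relative error of $1/(100D)$. By Lemma 2(a), events with different nominal depths occur in the nominal order.

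The closings of a chain have equal depth $P$, so they occur in order of nonincreasing weight. Their weights satisfy
$$w_{j+1}-w_j=1-\alpha_j(1-c_j)-\alpha_{j+1}(1+c_{j+1}).$$
This equals $1$ if $(c_j,c_{j+1})=(1,-1)$, which we call a *descent*, and is at most $-3$ otherwise. Two descents cannot overlap. Sorting therefore swaps exactly the descents, and each swap saves $P$.

**Step 5: the cost.** Every choice of claims, ordered as in Step 4, is a feasible schedule. In the nominal order, the weight left after an excursion is its nominal value minus the total charge of the open links. Expanding $\sum_ap_aR_a$ in that order gives
$$\text{constant}+\sum_e\big(R^0_e\xi_e-T_ey_e\big)-\sum_f\xi_fA_f=\text{constant}+E+\sum_ev_e,$$
where we used (2).

A chain with $q$ sign changes has $q/2+(c_{\rm first}-c_{\rm last})/4$ descents. Its swaps and its terms $v_e$ thus contribute $-Pq/2$ in total.

If a chain of level $g$ does not alternate, making it alternate saves at least $P/2\ge BK^{2-2g}/2$. The only terms of $E$ that change are the terms $\xi_fA_f$ on levels $g$ and $g-1$. There are at most $2D$ of them, each of absolute value at most $4DY^2\tau_{g-1}$. So $E$ changes by at most $16D^2Y^2K^{3-2g}$, which is less than the saving. All chains therefore alternate in an optimal schedule, and (i) follows. ∎

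## 4 Impossibility Results for Explicit MDPs

An explicit MDP must have polynomial depths. We can afford only $K^r=\mathrm{poly}(\text{size})$, so $K$ must be far smaller than the numbers that the links carry. The program below works with such a small $K$ because all first-order gains from dishonest claims cancel.

**Theorem 4 (Impossibility for Explicit MDPs).** *There is a polynomial-time reduction from $k$-Clique to explicit star planning with $d=O(k^4\log k)$ arms and $\gamma=1-1/n$. Consequently, this problem is W[1]-hard with parameter $d$.*

*Proof.* The problem $k$-Clique is W[1]-complete (Downey and Fellows, 1995). Let the graph have $N\ge k\ge2$ vertices. Put
$$s=\lceil\log_2k\rceil,\qquad L=\lceil(\log_2N)/s\rceil,\qquad r=L+1,\qquad m=4^s.$$
Name the vertices by distinct strings in $\{\pm1\}^{sL}$. The program guesses $k$ strings, with $s$ bits of each on each of the levels $1,\dots,L$. Each bit is represented by one chain.

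**Step 1: the program.** There is a *register* for every pair of the $k$ strings. For a given register and level $g\le L$, let $b_1,\dots,b_{2s}$ be the bits of its two strings on that level. Define
$$\beta_g(\sigma)=\sum_{j=1}^{2s}\sigma_j\,2^{2s(g-1)+j}\,b_j\qquad\text{for }\sigma\in\{\pm1\}^{2s}.$$
Then $\sum_\sigma\beta_g(\sigma)=0$, and $\sum_\sigma\beta_g(\sigma)^2$ does not depend on the bits.

The intended values of the register are $x_1=0$ and $x_{g+1}=x_g+\beta_g(\mathbf 1)$. The final value $x_r$ is a signed sum of fixed distinct powers of two, so it determines both strings. Call an integer *good* if it arises in this way from the names of two adjacent vertices.

Let $Y=2^{2sL+1}$. Every non-idle free link has the integers in $[-Y,Y]$ as claims, and its charge equals its claim. On each level, each register has four distinguished free links, called *rails*.

Round 0 closes the links of level 1, and round $r$ opens those of level $r$. For $1\le g\le L$, round $g$ first closes the chains of level $g+1$. It then performs the following block for each register:

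> open rail 1; probe; open rails 2 and 3; probe; open rail 4.

A *probe* does the following for each of the $m$ vectors $\sigma$:

> open $2s$ chain links whose charges are the terms of $\beta_g(\sigma)$; close two free links of level $g+1$; open $2s$ chain links with the opposite charges.

Each bit is used equally often with each sign, so its links can be arranged in one chain. After the last block, the round opens the remaining links of level $g$.

Rails 1 and 4 of level $g+1$ are the two links closed at $\sigma=\mathbf1$ in the first probe. Rails 2 and 3 are the two closed at $\sigma=-\mathbf1$ in the second probe. The width is $D=\binom k2(4m+8ms)=O(k^4\log k)$.

By induction on $g$, every choice of bits has an honest assignment. In it the rails carry $x_g,-x_g,-x_g,x_g$, and the two probes sense $x_g+\beta_g(\sigma)$ and $-x_g+\beta_g(\sigma)$. The free charges on each level sum to zero.

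**Step 2: the costs.** Take $\mu=2$ and $K=200D$. A free link of level $g$ has cost $\frac12(\tau_{g-1}+\tau_g)c^2$, with two additions:

* rails 2 and 3 of each level $g\le L$ pay a further $m\tau_gc^2$;
* rail 1 of level $r$ pays a *penalty* $\tau_r$ if its claim is not good.

Let $E^\circ$ be $E$ with each $\xi_f$ replaced by $\tau_gy_f$. For an arbitrary assignment, let $\lambda_g^2=\sum(y_e-S_e)^2$, summed over the free links of level $g$.

Within a block, write $y_1,\dots,y_4$ for the charges of the rails. Let $z$ be the total charge of all rails opened in the round before the block's first probe, and let $z'=z+y_2+y_3$. The links closed in this block satisfy
$$\textstyle\sum_eS_e^2=2m(z^2+z'^2)+\text{constant}.$$
Chain links sense zero, have constant squared charges, and sum to zero on each level. Applying (1) and completing squares gives
$$E^\circ=C+\sum_{g=1}^r\Big(\tfrac12\tau_{g-1}\lambda_g^2+\tau_gQ_g\Big)+\text{penalties}.\tag{3}$$
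Here $C$ is an explicit constant, and
$$Q_g=m\sum_{\text{blocks of round }g}\big(y_2^2+y_3^2-z^2-z'^2\big)-\frac12\Big(\sum_{e\in\mathcal L_g\text{ free}}y_e\Big)^2 .$$
For $g=r$ the first sum is empty.

**Step 3: dishonest claims do not pay.** Let $\delta_g$ be the vector of differences between the free charges on level $g$ and their honest values for the same bits. Put $\delta_0=0$.

In a block with honest value $x$, write
$$y_2=-x+a_2,\qquad y_3=-x+a_3,\qquad z=x+a,\qquad z'=-x+a+a_2+a_3.$$
Then
$$y_2^2+y_3^2-z^2-z'^2=a_2^2+a_3^2-a^2-(a+a_2+a_3)^2,$$
which does not involve $x$. Any sum of distinct coordinates of $\delta_g$ has square at most $D\|\delta_g\|^2$. Since $4m\binom k2\le D$, we obtain
$$Q_g\ge-D^2\|\delta_g\|^2.$$
The same bound on sums gives $\|\delta_g\|\le\lambda_g+D\|\delta_{g-1}\|$, and hence
$$\tfrac12\lambda_g^2\ge\tfrac14\|\delta_g\|^2-\tfrac12D^2\|\delta_{g-1}\|^2.$$
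Substituting into (3),
$$E^\circ-C-\text{penalties}\ \ge\ \sum_{g=1}^r\Big(\tfrac14\tau_{g-1}-\tfrac32D^2\tau_g\Big)\|\delta_g\|^2\ \ge\ \tau_r\sum_{g=1}^r\|\delta_g\|^2 .$$
The left side is zero for honest assignments, and the vectors $\delta_g$ are integral. An honest assignment pays no penalty exactly when its strings name a clique. So $\min E^\circ=C$ if there is a $k$-clique, and $\min E^\circ\ge C+\tau_r$ otherwise.

**Step 4: the size.** Apply Lemma 3 with $U=3K^2Y^2$ and $\varepsilon=\tau_r/(8rD^2Y)$. Then $|E-E^\circ|\le\tau_r/4$ for every assignment, so the two cases are separated by $\Delta=\tau_r/2$.

We have $K=2^{O(s)}$ and $r\le(\log_2N)/s+2$. Thus $K^r$, $2^r$, $Y$, $1/\tau_r$ and $1/\varepsilon$ are all bounded by a fixed polynomial in $N$. Part 2 of Proposition 1 completes the reduction. ∎

The gap in Theorem 4 is $1/(2n)$, and $\mathrm{OPT}\le n$. So, unless $\mathrm{FPT}=\mathrm{W}[1]$, one also cannot find a tour of value $(1-\epsilon)\mathrm{OPT}$ in time $f(d)\cdot\mathrm{poly}(\text{size},1/\epsilon)$.

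## 5 Impossibility with a Linear Number of Arms

With binary depths we can afford polynomially many rounds. This creates a new difficulty. The total weight must stay polynomial, so $\varepsilon$ is only polynomially small, and the errors on low levels are exponentially larger than the final penalty. We will cancel these errors exactly.

XNLP is the class of parameterized problems that can be solved nondeterministically in time $f(k)\,\mathrm{poly}(\text{size})$ and, simultaneously, space $f(k)\log(\text{size})$ (Bodlaender et al., 2021). Deciding whether $k$ strings have a common subsequence of a given length is XNLP-complete with parameter $k$ (Elberfeld et al., 2015). It is also W[$t$]-hard for every $t$ (Bodlaender et al., 1995).

We reduce from *bounded automata intersection*. The input is a length $L$ in unary and $k$ deterministic automata with $N$ states over the alphabet $\{\pm1\}$. The question is whether some word of length $L$ is accepted by all of them. The subsequence problem reduces to this one with the same $k$: encode letters by binary words of equal length, and let automaton $i$ match its input greedily against string $i$.

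**Theorem 5 (Impossibility for Succinct Stars).** *There is a logarithmic-space reduction from bounded automata intersection to succinct star planning with $d=48k+2$ arms. Consequently, succinct star planning is XNLP-hard with parameter $d$.*

*Proof.* Each automaton has states $0,\dots,N-1$ and starts at $0$. We may assume $N\ge2$. Let $r=2L+1$. Each odd level $g<r$ has one chain, whose bit $b_g$ is letter number $(g+1)/2$ of the word.

**Step 1: the program.** For each automaton we define values $x_g$ and *shadow* values $\tilde x_g$ by $x_1=\tilde x_1=0$ and
$$x_{g+1}=\phi_g(x_g)+\beta_g,\qquad\tilde x_{g+1}=\phi_g(x_g)-\beta_g.$$

* For odd $g$, the value $x_g$ is a state and $\phi_g$ is the identity on states. If $g<r$, then $\beta_g=Nb_g$.
* For even $g$, the value $x_g$ has the form $q+Nb$ for a unique state $q$ and letter $b$. The map $\phi_g$ sends it to the successor of $q$ under $b$, and $\beta_g=0$.

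Extend $\phi_g$ by zero to all other integers. The value $x_r$ is the final state of the automaton. Note that $x_g$ always determines $\tilde x_g$. For even $g$ it also determines $x_{g-1}$, $b_{g-1}$ and $x_{g+1}$.

Let $M=4N$ and $Y=9N^2$. Every non-idle free link has the integers in $[-2N,2N]$ as claims. Its charge is $y_e(c)=Mc+h_e(c)$, where $|h_e|\le N$. Each automaton has sixteen free links on each level $g$:

* Two *positive pairs* and two *negative pairs*. The two links of a pair have intended claims $x_g$ and $-x_g$, and open in this order. The first has $h_e=\phi_g$ in a positive pair and $h_e=-\phi_g$ in a negative pair. The second has $h_e=0$. The intended charge of a pair is thus $\pm\phi_g(x_g)$.
* Eight *shadow links* with $h_e=0$. Four have intended claim $\tilde x_g$, and four have $-\tilde x_g$.

The sixteen intended charges sum to zero.

Round 0 closes the links of level 1. Round $g\ge1$ first closes the chain of level $g+1$, if there is one. It then performs the following block for each automaton:

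> open a positive pair; probe; open both negative pairs; probe; open the shadow links; open the other positive pair.

A *probe* does the following for $\sigma=1$ and for $\sigma=-1$:

> open a chain link of charge $\sigma\beta_g$; close four free links of level $g+1$; open a chain link of charge $-\sigma\beta_g$.

The chain links are omitted for even $g$, and the probes are omitted for $g=r$.

If level $g$ has its intended claims, the four groups of closings sense $x_{g+1}$, $\tilde x_{g+1}$, $-\tilde x_{g+1}$ and $-x_{g+1}$. In each group we close the four links of this automaton that have that intended claim. Hence the honest assignment for any word is the intended one. The width is $D=24k$.

Set
$$\mu=1,\qquad K=100rDY,\qquad U=3K^2Y^2,\qquad\varepsilon=1/(100DYK^2).$$
Give each non-idle free link of level $g$ the *base cost*
$$u^0_e(c)=\tau_{g-1}\big(c\,y_e(c)-Mc^2/2\big),$$
and give idle links cost zero. Then $|u_e^0|\le Y^2\tau_{g-1}$, and for every integer $S$,
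$$u^0_e(c)-\tau_{g-1}y_e(c)S=\tau_{g-1}\Big(\frac M2(c-S)^2+h_e(c)(c-S)-\frac M2S^2\Big).\tag{4}$$
If $S$ is a possible claim, every other claim makes (4) larger by at least $\tau_{g-1}$.

**Step 2: all words receive the same cost.** Apply Lemma 3 to the base costs, and write the resulting functions as $\xi_f=\tau_gy_f+\eta_f$.

Consider an honest assignment. The open links have total charge zero before and after every block. Inside a block, $A_f$ therefore depends only on the values of that automaton and on $\beta_g$. By (1) and (4), $E$ is a sum over the blocks. A block of round $g$ contributes a *main term* and an *error term*:
$$-\tau_g\Big(\frac12\sum_{f\text{ opened}}y_f^2+\frac M2\sum_{e\text{ closed}}S_e^2\Big)\qquad\text{and}\qquad-\sum_{f\text{ opened}}\eta_fA_f .$$

For $g<r$, the shadow links remove the product of $\phi_g(x_g)$ and $\beta_g$ from the main term:
$$\sum_{e\text{ closed}}S_e^2=8\big(x_{g+1}^2+\tilde x_{g+1}^2\big)=16\big(\phi_g(x_g)^2+\beta_g^2\big).$$
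Since $\beta_g^2$ is constant, the main term is a function of $x_g$ alone. This also holds for $g=r$. Its absolute value is at most $13Y^2\tau_g$.

The error term has absolute value at most $48DY\varepsilon\tau_g\le\tau_g/(2K^2)$. If $g$ is even or $g=r$, it is a function of $x_g$. If $g<r$ is odd, it is a function of $x_{g+1}$.

Group the terms by the value on which they depend. Writing $x_{g,i}$ for the values of automaton $i$, we get explicit functions $\Phi_{g,i}$ such that, on honest assignments,
$$E=\sum_{g,i}\Phi_{g,i}(x_{g,i}),\qquad|\Phi_{g,i}|\le(13Y^2+2)\tau_g.$$
Extend $\Phi_{g,i}$ by zero to integers that do not have the form required of $x_g$.

The last link opened in the block of automaton $i$ in round $g$ has honest claim $-x_{g,i}$. Subtract $\Phi_{g,i}(-c)$ from its cost. If $g=r$, also add $\tau_r$ when $-c$ is not an accepting state. These *corrections* have absolute value at most $14Y^2\tau_g$, so the costs still respect $U$. Apply Lemma 3 again, with the corrected costs and the same parameters.

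By Lemma 3(ii), the function $\xi_f$ changes only when $f$ is the last link of a block. For such a link $A_f=0$ in every honest assignment. The corrections therefore create no new error terms, and every honest assignment now satisfies
$$E=\tau_r\cdot\#\{\text{automata that reject the word}\}.\tag{5}$$

**Step 3: optimal assignments are honest.** Take a dishonest assignment, and let $g$ be the lowest level with a free link for which $c_e\ne S_e$. Compare it with the honest assignment for the same word. The two agree on all chains and on all levels below $g$. In particular, the links of level $g$ sense the same numbers in both.

Separate from $E$ the expressions (4), with $S=S_e$, for the non-idle free links of level $g$. Their sum is larger by at least $\tau_{g-1}$ in the dishonest assignment. The other terms that can differ are bounded in absolute value as follows.

* The errors from replacing $\xi_f$ by $\tau_{g-1}y_f$, in products of a level $g-1$ link with a level $g$ charge, total at most $D^2Y\varepsilon\tau_{g-1}\le D\tau_g$.
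* A correction on level $j\ge g$ is at most $14Y^2\tau_j$.
* A base cost on level $j+1>g$ is at most $Y^2\tau_j$.
* A term $\xi_fA_f$ on level $j\ge g$ is at most $4DY^2\tau_j$.

Each level has $D\ge24$ links, and $\sum_{j\ge g}\tau_j\le2\tau_g$. So these terms total at most $11D^2Y^2\tau_g$ in either assignment. Since $22D^2Y^2\tau_g<\tau_{g-1}$, the honest assignment is strictly cheaper.

By (5), $\min E=0$ if some word is accepted by all the automata, and $\min E\ge\tau_r$ otherwise.

**Step 4: the size.** As $\mu=1$, the total weight is polynomial in $k$, $N$ and $L$. All depths have polynomially many bits. Part 1 of Proposition 1, with $\Delta=\tau_r/2$, gives an instance with $2D+2=48k+2$ arms.

The corrections are defined from the base costs alone, with no recursion over levels. Each output number is thus obtained by a bounded nesting of iterated sums, iterated products and divisions with rounding. These operations can be performed in logarithmic space (Hesse et al., 2002). ∎

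The first paragraph of the proof of Proposition 1 already produces an instance of minimum latency. Stopping both reductions there gives the following.

**Corollary 6 (Minimum Latency).** *Minimum latency on edge-weighted trees, parameterized by the number of leaves, is XNLP-hard. It remains W[1]-hard when the edge lengths are polynomially bounded integers. Both statements hold with unit vertex weights, for trees in which only the starting vertex has degree greater than two.*

## 6 Related work

**Exact algorithms.** The closest work is the dynamic program of Zahavy et al. (2020) for stars. For minimum latency, polynomial algorithms are known on the line (Afrati et al., 1986), on trees with a bounded number of leaves (Koutsoupias et al., 1996), and on trees with unit edges in which every vertex must be visited (see Blum et al., 1994). The last result is consistent with Theorem 4, since most positions of our MDPs hold no reward.

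**Hardness.** Sitters (2002) proved that minimum latency is NP-hard on edge-weighted trees. That result leaves room for an algorithm whose exponent is independent of the number of leaves. We are not aware of an earlier parameterized lower bound in the number of leaves, for either objective. Our proofs do not use the Exponential Time Hypothesis, whose refutation was announced in 2026 (see MIT Hardness Group et al., 2026).

**Approximation.** The RD-TSP has constant-factor approximations in general metrics (Blum et al., 2007; Farbstein and Levin, 2016), and minimum latency has an approximation scheme on trees (Sitters, 2013). Our lower bounds concern exact solutions and inverse-polynomial accuracy.

## 7 Discussion on discounting

The passage from discounted value to latency in Proposition 1 is a quantitative form of the expansion around $\gamma=1$ discussed by Zahavy et al. In our instances the horizon $1/(1-\gamma)$ is longer than the relevant part of the tour. The equality $\gamma=1-1/n$ in Theorem 4 is obtained by adding distant rewards. Its content is that a polynomial horizon suffices for hardness. We have not determined the complexity for unit steps and a constant discount factor, such as $\gamma=1/2$.

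## 8 Conclusions

A single junction is enough to make the ordering of options hard. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the exponent of every exact planner for stars must grow with the number of arms, even for explicit MDPs. For succinct stars, making the exponent sublinear in $d$ would do the same for bounded automata intersection and for longest common subsequence. For explicit MDPs our reduction uses $O(k^4\log k)$ arms, and it remains open whether $O(k)$ suffice.
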